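# Independent Thompson Sampling Learns the Value of a Zero-Sum Game If and Only If It Has a Pure Saddle Point

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two players who repeat an unknown zero-sum matrix game, each running Gaussian Thompson sampling on its own actions and noisy payoffs. Earlier convergence theorems for these dynamics require a pure equilibrium. We determine, for every payoff matrix, whether the players learn the value. Almost surely, every limit point of the average payoff lies between the pure maximin and pure minimax values. If these differ, then for every open interval between them there is a positive probability that the average payoff oscillates inside it forever. The empirical frequencies then fail to approach equilibrium, and the larger of the two regrets is linear in expectation. The same holds if one or both players use UCB. In matching pennies with stake $K$ and the standard prior, failure has probability at least $1-Ce^{-cK^2}$.

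## 1 Introduction

Online learning in games studies players who improve their decisions from the payoffs they observe. The simplest design gives each player a bandit algorithm and lets it treat the opponent as part of the environment. This design is used in algorithmic pricing and in tree search for simultaneous-move games. In a zero-sum game, a basic requirement is that the average payoff approach the value. We ask whether the two standard stochastic bandit algorithms meet this requirement when they play each other.

Several other families of algorithms do meet it. Fictitious play converges in zero-sum games (Robinson, 1951), although it can cycle with geometrically growing periods in general-sum games (Shapley, 1964). Adversarial bandit algorithms converge in time average (Auer et al., 2002b; Ito et al., 2025). No-regret learners converge in this sense even when their last iterates do not (Muthukumar et al., 2020). The optimistic algorithm UCB (Auer et al., 2002a) has no such guarantee, and Shafiei et al. (2009) found a biased rock-paper-scissors game in which deterministic copies of it synchronize away from equilibrium. Randomized tie-breaking often helps in experiments (Bošanský et al., 2016), which leaves open whether randomness removes the failure.

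Thompson sampling (TS) randomizes in every round (Thompson, 1933; Agrawal & Goyal, 2013). Versions that model the opponent or the whole matrix were studied by Ortega & Braun (2013), O'Donoghue et al. (2021) and Abe et al. (2026). Ordinary TS performs badly on suitably designed reward sequences (Zimmert & Seldin, 2021), but this does not tell us whether a second sampler would generate such a sequence. The closest work is that of Xiong et al. (2024). They prove that two independent Gaussian samplers converge to a pure Nash equilibrium under a condition on the payoffs. Their theorem does not cover games that require mixing.

In this paper, we show that independent TS learns the value almost surely if and only if the game has a pure saddle point. The result covers every matrix and also applies to UCB. Its positive half is related to the maximin behavior of payoff assessments (Sarin & Vahid, 1999) and to the pure-strategy benchmark of Ito et al. (2026). The negative half rests on the fact that an abandoned action keeps its old estimate, which then acts as a fixed aspiration level. The main difficulty is to show that posterior sampling never repairs these levels. We do so with a path-reversal inequality modeled on the fluctuation theorems of statistical physics (Crooks, 1999; Seifert, 2005). It takes the place of the exponential embedding used for reinforced urns (Davis, 1990).

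## 2 Preliminaries

### 2.1 Notations

The game is a matrix $A\in\mathbb R^{m_1\times m_2}$, and $m=\max(m_1,m_2)$. In round $t$ the players simultaneously choose a row $I_t$ and a column $J_t$. The row player maximizes. Let $v$ be the value in mixed strategies, and let
$$\underline v=\max_i\min_jA_{ij}\le v\le\overline v=\min_j\max_iA_{ij}.$$
A pure saddle point exists exactly when $\underline v=\overline v$.

Write $\bar u_T=T^{-1}\sum_{t\le T}A_{I_tJ_t}$, and let $\bar x_T,\bar y_T$ be the empirical action frequencies. The regrets are
$$\mathrm{Reg}^1_T=T\big(\max_i(A\bar y_T)_i-\bar u_T\big),\qquad \mathrm{Reg}^2_T=T\big(\bar u_T-\min_j(\bar x_T^\top A)_j\big).$$
The duality gap is $\mathrm{Gap}_T=(\mathrm{Reg}^1_T+\mathrm{Reg}^2_T)/T$.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The function $h=\phi/(1-\Phi)$ is increasing, with $h(0)=\sqrt{2/\pi}$ and $h(z)\le1+|z|$. The letters $c,C$ denote positive constants that do not depend on time and may change between lines.

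### 2.2 Problem Setting

**Assumption 2.1 (Bandit feedback).** The row player observes only $A_{I_tJ_t}+\xi_t$. The column player observes only $-A_{I_tJ_t}+\xi_t'$. They randomize independently.

**Assumption 2.2 (Gaussian noise).** The pairs $(\xi_t,\xi'_t)$ are i.i.d. and jointly Gaussian, with standard marginals and correlation in $(-1,1)$. If both players use TS, we also allow $\xi'_t=-\xi_t$, so that the realized payoffs are exactly zero-sum.

## 3 Method

Each player runs one of the two versions of Algorithm 1. We call its actions arms. "At time $t$" means just before round $t$.

> **Algorithm 1: Independent TS or UCB**
>
> **Input:** a prior mean for each arm $a$. Set $S_a$ to this mean and $N_a=1$.
>
> For $t=1,2,\dots$:
> 1. Set $\mu_a=S_a/N_a$ and the index $U_a(t)=\mu_a+\sqrt{2\log t/N_a}$.
> 2. **TS:** draw independent standard normals $Z_a$ and pull the arm with the largest sample $\theta_a=\mu_a+Z_a/\sqrt{N_a}$. **UCB:** pull an arm with the largest index.
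> 3. For the pulled arm, add the observed payoff to $S_a$ and add $1$ to $N_a$.

### 3.1 Update Rule

Step 3 changes only the pulled arm. Suppose that all idle arms of both players have estimates near $-\delta$. A losing player keeps its arm until that arm's estimate also falls to $-\delta$. Its average payoff is then $-\delta$, so the opponent's is $+\delta$, and the opponent stays put. The first player finds a winning arm and the roles reverse. Each reversal takes a constant fraction of the elapsed time.

To make this precise, suppose $\underline v<\overline v$ and fix $w\in(\underline v,\overline v)$ that is not an entry of $A$. Shifting the payoffs and prior means together changes no decision, so we may take $w=0$. Put
$$\Delta=\min_{ij}|A_{ij}|,\quad 0<\delta\le\frac{\Delta}{10},\quad B=\max_{ij}|A_{ij}|+m\Delta+1,\quad\kappa=\frac{\delta}{4B},\quad\gamma=\frac1{8\cdot50^m}.$$

Against a fixed opposing action, a player faces a *stationary bandit* with rewards $N(u_a,1)$. Each arm is a *winner* ($u_a\ge\Delta$) or a *loser* ($u_a\le-\Delta$). A winner always exists, because $\underline v<0<\overline v$.

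A player's state is *regular* if $|\mu_a|\le B$ and $N_a^{-\gamma}\le\delta/8$ for every arm. It is *$d$-balanced at time $t$ with leader $i$* if
$$|U_a(t)+\delta|\le d+N_a^{-\gamma}\qquad\text{for all }a\ne i.$$

## 4 Main Results

### 4.1 Properties of the Update Rule

The next three lemmas concern one player in a stationary bandit. Lemma 4.1 bounds how much pulls can reinforce their own probabilities. Lemma 4.2 deduces that two winners cannot rise together. Lemma 4.3 describes a complete change of leader. Throughout, we may draw in advance the noises of each arm's successive pulls.

**Lemma 4.1 (Reversal).** Start TS from any state. Let $p_s(a)$ be its probability of pulling $a$ in its $s$-th round, let $a_s$ be the arm pulled, and let $L_s=\log\big(p_{s+1}(a_s)/p_s(a_s)\big)$. Then
$$\mathbb E\exp\sum_{s\le n}L_s\le(n+1)^m.$$

*Proof.* Condition on the noises. The state is then a function of the vector $k$ of new pull counts, so the probabilities have the form $p(a\mid k)$. A sequence with count vectors $k_0,\dots,k_n$ has probability $\prod_sp(a_s\mid k_{s-1})$. The expectation is therefore the sum of $\prod_sp(a_s\mid k_s)$ over all sequences.

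Fix $k_n$, and consider the backward walk that draws $a\sim p(\cdot\mid k)$ and lowers $k_a$ by one. Kill it if a coordinate becomes negative. Each product is the probability of a distinct path of this walk. So each of the at most $(n+1)^m$ endpoints contributes at most $1$. ∎

**Lemma 4.2 (Ties break).** Run TS for $T\ge3$ rounds from a state with all $N_a\ge N_*$. With probability at least $1-C/T$ the following holds. As long as every pulled arm has $\Delta\le u_a-\mu_a\le3B$, the second-largest mean rises by at most $C(\log T)^{5/2}/\sqrt{N_*}$.

*Proof.* Put $\ell=\log T$. In round $s$ write $a=a_s$, $N=N_a$ and $y=u_a-\mu_a+\xi_s$. Take a fresh posterior sample with $\theta_a=\mu_a+Z/\sqrt N$, and let $Q$ be the event that $\theta_a$ is the largest.

The update reweights the posterior by $H=\exp(yZ/\sqrt N-Z^2/2N)$. Hence $e^{L_s}=\mathbb E[H\mid Q]/\mathbb EH$, with expectations over the fresh sample. Jensen's inequality and $\mathbb EH\le e^{y^2/2N}$ give
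$$L_s\ge yg_s-\frac{y^2+\mathbb E[Z^2\mid Q]}{2N},\qquad g_s=\frac{\mathbb E[Z\mid Q]}{\sqrt N}.\tag{1}$$

Given $Q$, the density of $Z$ is proportional to $\phi$ times one increasing factor for each other arm. Multiplying a density by an increasing function raises its mean, so $g_s\ge0$. If some $b\ne a$ has $\mu_b\ge\mu_a$, keeping only the factor of $b$ gives
$$g_s\ge\frac{\mathbb E[Z\mid\theta_a>\theta_b]}{\sqrt N}\ge\frac{h(0)}{N\sqrt{1/N+1/N_b}}\ge\frac{\sqrt{N_*}}{2N}.\tag{2}$$

Let $\eta=\Delta/(4\sqrt\ell)$. With probability $1-C/T$, for all $s,n\le T$,
$$p_s(a_s)\ge T^{-2},\quad|\xi_s|\le2\sqrt\ell,\quad\sum_{s\le n}L_s\le C\ell,\quad\sum_{s\le n}\xi_sg_s\ge-\frac\eta2\sum_{s\le n}g_s^2-\frac\ell\eta.$$
The third bound follows from Lemma 4.1 and Markov's inequality. The fourth is Ville's inequality for the Gaussian exponential martingale.

Since $\exp(\mathbb E[Z^2\mid Q]/4)\le\sqrt2/p_s(a_s)$, we have $\mathbb E[Z^2\mid Q]\le10\ell$ and $g_s\le4\sqrt\ell$. Also $\sum_s1/N_{a_s}\le m(1+\ell)$. Summing (1) now yields $\frac\Delta2\sum_sg_s\le C\ell^2$.

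The second-largest mean can rise only in a round where (2) applies. It then rises by at most $|y|/N\le C\sqrt\ell\,g_s/\sqrt{N_*}$. Summing over rounds proves the lemma. ∎

Some arms may have only logarithmically many observations, and Lemma 4.2 is too weak for them. The next lemma covers all arms. It is proved in Appendix A.

**Lemma 4.3 (Handover).** Let TS or UCB face a stationary bandit as in Section 3.1 from a large time $\tau$ on, and put $\lambda=\log\tau$. Suppose that its state at $\tau$ is regular and $d$-balanced with $d\le\delta/8$. Suppose that the leader $i$ is a loser with $\mu_i\ge-\delta/4$ and $N_i\ge\kappa\tau$.

With probability at least $1-\lambda^{-2}$, there are a winner $b$ and a time $\sigma\in(\tau,C\tau]$ such that, with $d'=d+2N_b(\tau)^{-\gamma}+\lambda^{-2}$:

- **(a)** winners are pulled at most $\tau\lambda^{-1/4}$ times in $[\tau,\sigma)$, and only $b$ is pulled in $[\sigma,\lambda\tau]$;
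- **(b)** the state is $d'$-balanced with leader $b$ at all times in $[\sigma,\lambda\tau]$;
- **(c)** at time $\sigma$, $|S_b+\delta N_b|\le d'N_b+\tau\lambda^{-1/4}$.

### 4.2 Regret Bound Analysis

We first prove the guarantee that the algorithms do have.

**Theorem 4.4.** Almost surely, $\underline v\le\liminf\bar u_T\le\limsup\bar u_T\le\overline v$.

*Proof.* By symmetry it suffices to treat the row player. The noises attached to the pulls of one arm are i.i.d., so all means stay bounded almost surely.

Every arm is pulled infinitely often. Under TS, an arm with frozen statistics would keep a pull probability bounded away from zero. Under UCB, its index would eventually exceed that of every arm whose count diverges. Hence a pure maximin row $i^*$ has $\liminf\mu_{i^*}\ge\underline v$.

Fix $\eta>0$, and call a pull bad if the arm has $\mu_a<\underline v-\eta$. Under TS the conditional probability of a bad pull tends to zero. Under UCB a late bad pull requires $N_a\le8\log t/\eta^2$. In both cases there are $o(T)$ bad pulls by time $T$.

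For each arm, consider the last time up to $T$ at which $S_a-(\underline v-\eta)N_a\ge0$, or time $1$ if there is none. All later pulls of that arm, except possibly one, are bad. All noise sums are $o(T)$. Thus $S_a\ge(\underline v-\eta)N_a-o(T)$. Sum over the arms and let $\eta\downarrow0$. ∎

For the converse we return to the normalization of Section 3.1. The next lemma keeps one player still while the other changes its leader.

**Lemma 4.5.** Let a state be regular and $(\delta/8)$-balanced with leader $j$ at a large time $t$, and let $\sum_aS_a\ge-\delta t/4$. Then $\mu_j\ge-\delta/4$ and $N_j\ge\kappa t$. UCB pulls $j$, and so does TS if
$$\max_a|Z_a|\le\sqrt{2\log t+10\log\log t}.\tag{3}$$

*Proof.* The other arms have $\mu_a\le U_a(t)\le-3\delta/4$. Since $\sum_aN_a\ge t$,
$$N_j(\mu_j+3\delta/4)\ge\sum_a(S_a+3\delta N_a/4)\ge\frac\delta2\sum_aN_a.$$
This gives both bounds. Under (3), $\theta_j\ge-\delta/4-o(1)$, while every other sample is at most $-3\delta/4+o(1)$. ∎

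Call the game *prepared at time $t_0$* if each player satisfies three conditions:

- all counts are at least $t_0/(3m)$;
- all arms but one have $|\mu_a+\delta|\le t_0^{-1/2}$;
- $|\sum_aS_a|\le t_0^{2/3}$.

Put $G_t=\sum_{t_0\le s<t}A_{I_sJ_s}$.

**Lemma 4.6.** From any prepared state, with probability $1-o(1)$ as $t_0\to\infty$, there are times $t_0=\tau_0<\sigma_0<\tau_1<\cdots$ such that:

1. $|G_t|\le2\delta t$ for all $t\ge t_0$;
2. $|G_{\sigma_k}|\ge\delta\sigma_k/2$, with alternating signs;
3. a single action pair is played throughout $[\sigma_k,\tau_{k+1})$, its payoff has the sign opposite to $G_{\sigma_k}$, and $1+\delta/(2B)\le\tau_{k+1}/\sigma_k\le2$.

*Proof.* With probability $1-o(1)$, three bounds hold for all $t\ge t_0$. Inequality (3) holds, each player's noise sum since $t_0$ is at most $t^{2/3}$ in absolute value, and each arm's noise sum since $t_0$ is at most $N_a$ in absolute value. We work on this event.

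The initial means are at most $4m\delta$ in absolute value, so all states are regular. The totals $\sum_aS_a$ of the two players are within $2t^{2/3}$ of $G_t$ and $-G_t$. The initial states are $0$-balanced up to time $t_0\log t_0$, as long as only the leaders are pulled.

*One phase.* Suppose that at time $\tau=\tau_k$ we have $|G_\tau|\le B$, and that both players are $d_k$-balanced with leaders $i,j$. Assume $A_{ij}<0$; the other case is symmetric. Lemma 4.5 supplies the hypotheses of Lemma 4.3 for the row player. Apply Lemma 4.3 to the process in which column $j$ is played forever, using the row player's actual noises and normal draws. Set $d_{k+1}=d'$. We check below that $d_{k+1}\le\delta/8$.

By (a), that process has $G_t\le o(\tau)$ until $\sigma$. By Lemma 4.5 and induction on the rounds, the real column player does play $j$. At time $\sigma$, (b) gives
$$|S_a+\delta N_a|\le d'N_a+N_a^{1-\gamma}+\sqrt{2N_a\log\sigma}\qquad(a\ne b).$$
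Adding (c), we get $-5\delta/4\le G_\sigma/\sigma\le-3\delta/4$.

Put $\sigma_k=\sigma$. From then on $(b,j)$ is played, and $G$ gains between $\Delta$ and $B$ per round until it becomes nonnegative at a time $\tau_{k+1}$. This is a stopping time, since it is the first return to $[0,\infty)$ after a fall below $-\delta\tau/2$. Claims 2 and 3 follow.

For $\tau\le t\le\sigma$, (a) gives $G_t\ge G_\sigma+\Delta(\sigma-t)-o(\tau)\ge-2\delta t$. After $\sigma$, $G$ increases. This proves claim 1.

Since $A_{bj}>0$, the roles alternate. Moreover $\tau_{k+2}\le C\tau_k\le\tau_k\log\tau_k$. So (b) keeps the row player balanced through the next phase and at the start of the one after it.

*Summing the errors.* We have $\tau_k\ge(1+c)^kt_0$. An arm that becomes the leader in phase $k$ has count at least $\kappa\tau_{k+1}$ afterwards, and this bounds the error at its next promotion. Therefore
$$\sup_kd_k\le4m\Big(\frac{t_0}{3m}\Big)^{-\gamma}+2\sum_k(\kappa\tau_k)^{-\gamma}+\sum_k(\log t_0+ck)^{-2}=o(1).$$
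The last sum also bounds the probability that some application of Lemma 4.3 fails. ∎

It remains to reach a prepared state.

**Theorem 4.7.** Let $\underline v<\overline v$, and let $\mathcal I\subset(\underline v,\overline v)$ be a nonempty open interval. For any prior means, with positive probability, $\liminf\bar u_T$ and $\limsup\bar u_T$ are distinct points of $\mathcal I$ and $\limsup\mathrm{Gap}_T>0$.

*Proof.* Choose $w$ and $\delta$ as in Section 3.1 with $[w-2\delta,w+2\delta]\subset\mathcal I$, and shift $w$ to zero. Fix a large $t_0$.

Suppose first that the noise is nondegenerate. Require each player's first $t_0-2$ observations to be within $1/t_0$ of $-\delta$, and the next one to be within $1$ of $\delta t_0$. Require each TS player to pull its arms cyclically. This event has positive probability. On it, $|S_a+\delta N_a|\le C$ until the last of these rounds.

For a UCB player, take the arm used most in the first $t_0-2$ rounds. At its last pull among them, the round $s$ and its count $N$ are at least $(t_0-2)/m$. Every arm then satisfies
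$$\sqrt{2\log s/N_a}-C/N_a\le\sqrt{2\log s/N}+C/N.$$
This forces $N_a\ge N/2$, so the game is prepared at $t_0$.

If $\xi'=-\xi$, both players use TS. Take $t_0-1$ divisible by $m_1m_2$, and require every pair $(i,j)$ to be played equally often. Require the row player's observations to be within $1/t_0$ of $\delta(m_1\mathbb 1\{i=1\}-m_2\mathbb 1\{j=1\})$. This event also has positive probability and prepares the game.

Lemma 4.6 now proves the claim about $\bar u_T$. Its stretches $[\sigma_k,\tau_{k+1})$ have payoffs of both signs, so some pair $(i,j)$ with $A_{ij}\ne v$ fills infinitely many of them.

Suppose that $\mathrm{Gap}_T\to0$. Along a subsequence of those stretches, the row frequencies at the two ends converge to optimal strategies $x$ and $x'=(1-\alpha)x+\alpha e_i$, with $\alpha>0$. The final column frequencies converge to an optimal $y$ with $y_j>0$. Complementary slackness gives $x^\top Ae_j=x'^\top Ae_j=v$. Hence $A_{ij}=v$, a contradiction. ∎

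Combining the two theorems gives the characterization.

**Theorem 4.8.** Let each player use TS or UCB. The following are equivalent:

1. $A$ has a pure saddle point.
2. $\bar u_T\to v$ almost surely.
3. $\bar u_T$ converges almost surely.

If they fail, then $\liminf_TT^{-1}\,\mathbb E\max(\mathrm{Reg}^1_T,\mathrm{Reg}^2_T)>0$.

*Proof.* The equivalence follows from Theorems 4.4 and 4.7. The larger regret is always at least $T|\bar u_T-v|$. Choose $\mathcal I$ bounded away from $v$ and apply Fatou's lemma. ∎

The event used in Theorem 4.7 is rare, but the failure itself need not be. The following theorem is proved in Appendix B.

**Theorem 4.9.** Let $A=K\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ with $K>0$, and let all prior means be zero. There are absolute constants $c,C$ such that, with probability at least $1-Ce^{-cK^2}$, the average payoff of the first round's winner has lower limit at most $0.01K$ and upper limit at least $0.49K$.

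## 5 Conclusion

We determined the zero-sum games whose value is learned by independent TS and UCB. Both algorithms secure their pure maximin payoff. No smaller closed set than $[\underline v,\overline v]$ contains the long-run payoffs almost surely.

Three questions remain. We do not know whether failure has probability one in any fixed game. In games with a saddle point, we proved convergence of the payoffs and not of the strategies. Finally, our proofs use Gaussian noise and posteriors, so Beta-Bernoulli sampling needs a separate argument.

## Appendix A: The Handover Lemma

### A.1 Common estimates

Here "w.h.p." means with probability $1-O(\lambda^{-3})$, uniformly over the initial state. A superscript $0$ marks values at time $\tau$. Write $U_a=\mu_a+\sqrt{2\lambda/N_a}$. Every nonleader has $-5\delta/4\le U_a^0\le-3\delta/4$ and $\mu_a^0\ge-B$, so all counts are at least $2\lambda/B^2$.

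Among the $m+1$ numbers $\Lambda=\lceil\lambda\rceil^{50^r}$, $0\le r\le m$, choose one such that no $N_a^0$ lies in $[\Lambda,\Lambda^{50})$. Call $a$ *light* if $N_a^0<\Lambda$, and *heavy* otherwise. The leader is heavy. Put
$$\epsilon=\lambda^{-1/3},\qquad\omega=\Lambda^{-20},\qquad\rho_a=\begin{cases}\epsilon&a\text{ light},\\ \omega&a\text{ heavy}.\end{cases}$$
Over $[\tau,\lambda\tau]$, the growth of $\log t$ adds at most $\rho_a$ in total to an index. A heavy arm has $0\le U_a(t)-\mu_a\le\omega$.

By a union bound, w.h.p. the noise that an arm collects between any counts $N_a^0\le N<N'$ is at most $4\sqrt{(N'-N)\log N'}$ in absolute value. For a winner and any $y\le\Delta/2$, this gives
$$S'-yN'\ge S-yN+(N'-N)\Delta/4-C\log N'.\tag{4}$$
The mirror inequality holds for a loser and $y\ge-\Delta/2$. We obtain four facts.

- **(F1)** All $|\mu_a|\le B+1$. One pull changes $\mu_a$ and $U_a$ by at most $C\sqrt{\log N_a}/N_a\le\rho_a$.
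- **(F2)** Once a winner has $\mu_a\ge y$, where $y\le\Delta/2$, it keeps $\mu_a\ge y-\rho_a$. The same holds for $U_a$, because $N(U-y)=S-yN+\sqrt{2\lambda N}$. Once a loser has $\mu_a\le y$, where $y\ge-\Delta/2$, it keeps $\mu_a\le y+\rho_a$.
- **(F3)** A loser with $\mu_a\ge-\Delta/2$, or a winner with $\mu_a\le\Delta/2$, has had $O(\tau)$ new pulls. A winner with $\mu_a\le\mu_a^0+O(\epsilon)$ has had $O(\epsilon\tau)$.
- **(F4)** A light arm with $N_a\ge\Lambda^2-1$ has mean and index $u_a+o(1)$.

It suffices to find, w.h.p., a winner $b$ and a time $\sigma\le C\tau$ with these properties.

- **(i)** Only $b$ is pulled in $[\sigma,\lambda\tau]$.
- **(ii)** At time $\sigma$, light counts are at most $\Lambda^2$, and heavy winners have $|\mu_a-\mu_a^0|\le C\epsilon$.
- **(iii)** For $a\ne b$ and $t\in[\sigma,\lambda\tau]$, we have $U_a(t)\le U_b^0+20(\rho_a+\rho_b)$. If $a$ has been pulled since $\tau$, we also have $U_a(t)\ge U_b^0-20(\rho_a+\rho_b)$.

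Indeed, (i), (ii) and (F3) give (a) and (c). For (b), note that $40\omega\le\lambda^{-2}$, and that $20\epsilon\le N^{-\gamma}$ whenever $N\le\Lambda^2$. An unpulled arm keeps its old lower bound.

### A.2 UCB

UCB pulls an arm with the top index, so an update cannot raise the second-largest index. That index therefore rises by at most $\epsilon$ in total. Among the heavy arms it rises by at most $\omega$.

Winners keep indices above $-2\delta$, so every pulled arm has such an index. By (F3), losers receive $O(\tau)$ pulls, and some winner reaches mean $\Delta/2$ by time $C\tau$.

Let $s$ be the last round in $[\tau,\lambda\tau]$ in which $i$ is pulled, and put $y=U_i(s)$. By (F1) and (F2), the index of $i$ is at least $y-2\omega$ throughout. Hence so is the index of any arm when it is pulled. Every winner has $U_a^0-\rho_a\le y$, by (F2) at round $s$. A winner that is ever pulled thus has $|U_a^0-y|\le3\rho_a$. In particular $y\le-\delta/2$.

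Let $\sigma$ be the first time at which a winner $b$ has index at least $y+4\epsilon$. Then $b$ has been pulled, and its index stays at least $y+2\epsilon$, so $\sigma>s$. After round $s$ the second-largest index is at most $y+\epsilon$, and among the heavy arms it is at most $y+\omega$. This gives (i) and the upper bound in (iii).

The lower bound in (iii) follows from (F1) at an arm's last pull. By (F4), no light count exceeds $\Lambda^2$ by time $\sigma$. A pulled heavy winner has mean within $C\epsilon$ of $y$ until $\sigma$. This gives (ii).

### A.3 Thompson sampling

W.h.p., all normal draws in $\lambda\tau$ rounds have $|Z|\le\sqrt{2\lambda+10\log\lambda}$. Then $\theta_a\le U_a+\rho_a$ for every arm, and $|\theta_a-\mu_a|\le\omega$ for heavy arms. Arms with $N_a\ge\Lambda^2-1$ have $\theta_a=\mu_a+o(1)$.

**Step 1: the heavy arms alone.** Run TS on the heavy arms in steps $n=0,1,\dots$, and let $M_n$ be the largest mean before step $n$. Then $|M_{n+1}-M_n|\le\omega$, and the pulled arm has mean at least $M_n-2\omega$.

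Let $x$ be the largest initial mean of a heavy winner, or $x=-3\delta$ if there is none. Let $n_1$ be the first step with $M_n\le x+3\omega$. Let $n_2$ be the first later step with $M_n\ge x+\epsilon$, or $n_2=n_1$ if there is no heavy winner. We claim that w.h.p. $n_2\le C\tau$, that $M_n\ge x-\omega$ for $n\le n_2$, and that the following hold.

- **(H1)** For $r\le n\le n_1$: $M_n\le M_r+\omega$ and $|M_n-M_r|\le\lambda(n-r)/\tau+4\omega$.
- **(H2)** For $n_1\le r\le n\le n_2$: $M_r-5\omega\le M_n\le x+2\epsilon$.
- **(H3)** Every winner that is pulled has $|\mu_a^0-x|\le3\omega$.
- **(H4)** If a heavy winner exists, the top arm at step $n_2$ is a winner, and all other heavy means are at most $x+9\omega$.

Before $n_1$ only losers are pulled, so (F2) gives the first part of (H1). Looking at the last pull of $i$ gives $0\le M_n-\mu_i\le4\omega$. Since $\mu_i$ moves by at most $\lambda/\tau$ per step, the second part follows.

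The bound $M_n\ge x-\omega$ is immediate up to $n_1$. After $n_1$ it follows from (F2) for the winner that defines $x$. This gives (H3). After $n_1$ all losers stay at most $x+4\omega$, so any larger maximum belongs to a winner, and (F2) gives (H2). Fact (F3) now gives $n_2\le C\tau$.

At the first step after $n_1$ with $M_n\ge x+8\omega$, the second-largest mean is below $x+8\omega$. From then on $M_n\ge x+7\omega$, so only winners are pulled. Their means are negative until $n_2$. Lemma 4.2 bounds the further rise of the second-largest mean by $C\lambda^{5/2}\Lambda^{-25}\le\omega$. This proves (H4).

**Step 2: one light arm.** Condition on the noises and on a heavy path with these properties. Give each light arm an independent chain, as follows. At step $n\le n_2$ it draws posterior samples repeatedly. Each sample above $M_n$ causes a pull and an update. The first sample below $M_n$ moves the chain to step $n+1$. The chain *finishes* when its count reaches $\Lambda^2$.

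Let $X_a(n)$ be the probability, given the state of chain $a$ on arrival at step $n$, that its first draw exceeds $M_n$. Set $X_a(n)=0$ if the chain has finished. Put $\beta=\sqrt\lambda/B$. Let $W_n=1$ for $n\le n_1$, and $W_n=e^{\beta(M_n-M_{n_1})}$ afterwards, so that $1/2\le W_n\le\tau$. We claim that
$$\mathbb EX_a(n)\le\frac{\Lambda^{13}}{\tau W_n}.\tag{5}$$

Let $(\mu,N)$ be the arm's state after $k$ new pulls. Put $\pi(z)=1-\Phi(\sqrt N(z-\mu))$ and $P(n)=\pi(M_n)$. On the relevant bounded range, $\log\pi$ is $C\Lambda^2$-Lipschitz. Also $\pi(z)e^{\beta z}$ is nonincreasing for $z\ge\mu$, because $\sqrt Nh(0)\ge\beta$.

Put $D=\lceil\tau\Lambda^{-8}\rceil$ and $q=1+\Lambda^{-2}$. Fix $n$ and let $n_0=\min(n,n_1)-D$. Call $r$ *exceptional* if $M_r<\mu$ and $n-r>\Lambda^2$. Every other $r\in[\max(n_0,0),n]$ satisfies
$$P(n)W_n\le qP(r)W_r.\tag{6}$$
To see this, suppose first that $n-r\le\Lambda^2$ or $n\le n_1$. Then $M$ varies by at most $C\Lambda^{-7}$ on $[r,n]$, and the Lipschitz bound suffices. In the remaining case, $M_r\ge\mu$, $M_n\ge M_r-C\Lambda^{-7}$, and $\log W_r=\beta(M_r-M_{n_1})+O(\beta\Lambda^{-7})$. Monotonicity and the Lipschitz bound then give (6).

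Let $f_k(n)$ be the probability that pull $k+1$ occurs at step $n$, and let $F_k=\max_nf_k(n)W_n$. For $k\ge1$,
$$f_k(n)W_n=P(n)W_n\sum_{r\le n}f_{k-1}(r)\Pi_r,\qquad\Pi_r=\prod_{s=r}^{n-1}(1-P(s)).$$
We split this sum into three parts, using $\sum_rf_{k-1}(r)\le1$.

1. *Nonexceptional $r\ge n_0$.* Set $P(-1)=P(0)$. We have $P(r)\le qP(r-1)$, and $\sum_rP(r-1)\Pi_r\le1$ by telescoping. By (6), these terms contribute at most $q^2F_{k-1}$.
2. *Exceptional $r\ge n_0$.* Here $P(s)\ge1/3$ for $\Lambda^2$ consecutive steps, so $\Pi_r\le\tau^{-3}$. These terms contribute at most $1/D$.
3. *$r<n_0$.* If a step in $[n_0,n_0+D)$ is exceptional, the previous bound applies. Otherwise (6) gives $P(s)\ge Y/q$ on that interval, where $Y=P(n)W_n$. The contribution is at most $Ye^{-DY/q}\le1/D$.

Thus $F_k\le q^2F_{k-1}+2/D$.

For $k=0$, the third argument applies if $n_0\ge0$. If $n_0<0$, (H1) gives $n<D<n_1$ and $M_n\ge U_a^0$, so $P(n)\le1/\tau$. Hence $F_0\le1/D$, and $F_k\le C\Lambda^2/D$ for all $k<\Lambda^2$. Summing over $k$ proves (5).

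**Step 3: coupling with the real algorithm.** For $n=0,\dots,n_2-1$, list the light pulls of step $n$, followed by the heavy pull of step $n$. Stop when a chain finishes or when step $n_2$ is reached. Give each round in this list a full vector of samples:

- In the first round of a step, the light samples are the first draws of the chains.
- After a pull of light arm $a$, its sample is the next draw of its chain, and the other light samples are fresh.
- The heavy samples are those of heavy step $n$ if no chain draw in this round exceeds $M_n$. Otherwise they are fresh.

Each normal variable is assigned before it is inspected, so these vectors are valid inputs for Algorithm 1. The largest heavy sample is within $\omega$ of $M_n$. The algorithm therefore follows the list unless two different light arms exceed $M_n$ during one step, or a light sample falls within $\omega$ of $M_n$.

By independence of the chains and (5), the first event has probability at most
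$$2\sum_{a\ne a'}\sum_n\mathbb E[\text{pulls of }a\text{ at step }n]\;\mathbb EX_{a'}(n)\le C\Lambda^{15}/\tau.$$
This also bounds the expected number of fresh light samples above $M_n$.

For the second event, the Lipschitz bound shows that a light sample is at most $C\Lambda^2\omega$ times as likely to fall within $\omega$ of $M_n$ as to exceed it. The chains make at most $m\Lambda^2$ pulls, so this event has probability at most $C\Lambda^4\omega$. The coupling thus succeeds w.h.p. Let $\sigma\le C\tau$ be the real time at which the list ends.

**Step 4: the new leader.** For a light arm $a$, consider the following steps, when they exist:

- the step $n_2$;
- the finishing steps of the other chains;
- the first step with $M_n<U_a^0-3\epsilon$.

Under our conditioning, each is independent of chain $a$. By (5) and Markov's inequality, w.h.p. $X_a(n)\le\Lambda^{17}/(\tau W_n)$ at all of them. Since $1-\Phi(\sqrt{2\lambda}-1)>2\Lambda^{17}/\tau$, an unfinished chain then has
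$$U_a\le M_n+N_a^{-1/2}\le M_n+\epsilon.\tag{7}$$
By (F2) and (7), a light winner finishes before $M_n$ falls below $U_a^0-3\epsilon$. In particular, if there is no heavy winner, some chain finishes before $n_2$. Property (ii) follows from the stopping rule, (F2), (H2) and (H3). Two cases remain.

*Case 1: a light arm $b$ finishes first, at a step $\nu<n_2$.* Its last sample exceeded $M_\nu>-\Delta/2$. By (F4) it is a winner, and by (F2) all its later samples exceed $\Delta/4$.

Put $y=U_b^0$. We have just shown that $M_n\ge y-3\epsilon$ for $n\le\nu$. At the first pull of $b$ we had $M_n\le y+\epsilon$, so (H1) and (H2) give $M_\nu\le y+4\epsilon$. With (7), every other index is at most $y+6\epsilon$ up to time $\lambda\tau$. All other samples are therefore negative, which gives (i).

Every pulled arm had a sample of at least $y-4\epsilon$ at its last pull. By (F1), its final index is at least $y-6\epsilon$. This gives (iii).

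*Case 2: the list reaches $n_2$.* Let $b$ be the top arm in (H4), so that $|U_b^0-x|\le4\omega$. Up to time $\lambda\tau$, the other heavy indices are at most $x+10\omega$, and by (7) the light indices are at most $x+4\epsilon$. Every pulled arm had a sample of at least $x-2\omega$ at its last pull, so its final index is at least $x-2\omega-2\rho_a$. This gives (iii), once (i) is shown.

By (F2), the later samples of $b$ are at least $M_{n_2}-2\omega$, and so exceed every other heavy sample. A light sample exceeds this level with probability at most
$$2X_a(n_2)\le2\Lambda^{17}\tau^{-1}e^{-\lambda^{1/6}/(2B)}.$$
Since $\Lambda$ is polynomial in $\lambda$, a union bound over $\lambda\tau$ rounds proves (i) w.h.p. This completes the proof of Lemma 4.3. ∎

## Appendix B: Matching Pennies

We prove Theorem 4.9. Let $z_a$ be the wins minus the losses of arm $a$, divided by $N_a$. Call the sample or index of an arm, divided by $K$, its score. For a fixed $\eta>0$, Gaussian tail bounds show that with probability $1-Ce^{-cK^2}$, every score in every round $t$ is within $\eta\sqrt{\log(t+1)/N_a}$ of $z_a$. The rest of the proof is deterministic.

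By symmetry, assume that the row player wins round $1$. At time $t$ put $n=t+1$, and let $g$ be the row player's wins minus losses, divided by $n$. Then $g$ is the $N_a$-weighted average of the row player's two values $z_a$, and $-g$ is that of the column player's.

Each player has an *idle* arm and a *current* arm. At $n_0=3$, the row player's idle arm is the unplayed one, with value $0$. The column player's idle arm is the one that lost, with value $-1/2$. Here $g=1/3$. Put
$$\chi_k=\min\{\tfrac12,\;9\cdot1.1^{-k}\},\qquad\alpha=\tfrac14\prod_{k\ge0}(1-\chi_k)\in(0,0.01),\qquad R=12/\alpha.$$
For a phase that starts at $n_k$, put $\omega_k=10R\eta\sqrt{\log(Rn_k)/n_k}$. Choose $\eta$ so that $\sum_k\omega_k\le\alpha$ whenever $n_k\ge3\cdot1.1^k$ for all $k$.

We maintain three properties at the start of phase $k$.

1. All earlier ratios $n_{j+1}/n_j$ lie in $[1.1,R]$, and $g\in[0.1,0.4]$.
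2. Each player's idle value exceeds its initial idle value by at most $\sum_{j<k}\omega_j$.
3. Each idle value $z$ satisfies $1+z\ge\frac12\prod_{j<k}(1-\chi_j)-\sum_{j<k}\omega_j$.

By properties 1 and 2, each player has $N_{\rm cur}(z_{\rm cur}-z_{\rm idle})\ge0.09n_k$, so current arms have counts at least $n_k/25$. If $k\ge2$, each idle arm was current at the start of one of the two previous phases. For every $k$, all counts are therefore at least $n_k/(25R^2)$. Up to $n=Rn_k$, the two score errors of a player sum to at most $\omega_k$.

Call a player *active* if its current arm $i$ loses against the opponent's current arm. Let $b$ be its idle arm, with value $z$. The opponent keeps its current arm as long as $g\le0.4$ (if it is the column player) or $g\ge0.1$ (if it is the row player). Meanwhile $z_i$ only falls and $z_b$ only rises.

Arm $i$ is pulled only when $1+z_i\ge1+z-\omega_k\ge\alpha$. Losses leave $N_i(1+z_i)\le2n_k$ unchanged, so $i$ is pulled at most $2n_k/\alpha$ times. At the first pull of $b$ we have $z_i\le z+\omega_k$. At that moment $g\le0.01$ if the row player is active, and $g\ge0.49$ if the column player is active.

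End the phase when $g$ next reaches or crosses $1/4$, and make $i$ idle and $b$ current. The opponent has not switched. Since all pulls of $b$ are wins, the phase ends by $Rn_k$. The return to $1/4$ multiplies $n$ by at least $1.1$. Finally,
$$(1+z-\omega_k)(1-\chi_k)\le1+z_i\le1+z+\omega_k,$$
because the last loss multiplies $1+z_i$ by $1-1/N_i$, where $N_i\ge\max(2,n_k/25)$. This restores properties 2 and 3.

It remains to bound $g$ at the end of the phase. The first time with $g\le0.01$ has $n\ge4$, and any later time with $g\ge0.49$ has $n\ge8$. An upward crossing therefore ends with $g<\frac14+\frac3{20}=0.4$. A downward crossing ends with $g>\frac14-\frac5{36}>0.1$. This restores property 1.

The players are active in turn, so $g\le0.01$ and $g\ge0.49$ both occur infinitely often. Since the average payoff is $Kg+o(1)$, the theorem follows. ∎
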